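# How strongly agreeable are solutions of variational problems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaslavski proved that, for a smooth integrand with the asymptotic turnpike property, every c-optimal function is strongly agreeable: little is lost by following it for a fixed time if the horizon is long and the integrand is changed by a small amount $\delta$. We determine how large this loss can be in his class of smooth integrands. In the plane it can tend to zero arbitrarily slowly, even for a $C^\infty$ integrand with a one-point turnpike. For jointly convex integrands the loss is $O(\sqrt\delta)$, and a strictly convex planar example of class $C^2$ attains this order up to a power of $\log(1/\delta)$. For integrands $|y|^2+V(x)$ with $V$ convex the loss is $O(\delta\log^2(1/\delta))$, and this order is attained by $V(x)=x_1^4+x_2^4$.

**Mathematics Subject Classification (2020).** 49J99, 49K40.

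**Keywords.** Strongly agreeable function, c-optimal function, convex integrand, Hardy inequality, turnpike property.

## 1. Introduction

This paper concerns the stability of infinite horizon minimizers of the functional
$$I^f(T_1,T_2,v)=\int_{T_1}^{T_2}f\big(v(t),v'(t)\big)\,dt,$$
defined on absolutely continuous (a.c.) functions $v:[T_1,T_2]\to\mathbb R^n$. Hammond and Mirrlees [4] called a plan agreeable if its initial part is almost optimal for all long horizons. Zaslavski [13] introduced strongly agreeable functions, which have this property for all nearby integrands as well. His results give no estimate of how near these integrands must be. We prove that no general estimate exists, and we find the best exponents under convexity assumptions.

We use the setting of [13]. Fix $a>0$ and an increasing function $\psi:[0,\infty)\to[0,\infty)$ which tends to infinity. The space $\mathscr A$ consists of the continuous functions $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ with three properties:

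A(i) $f(x,y)$ is convex in $y$;

A(ii) $f(x,y)\ge\max\{\psi(|x|),\psi(|y|)|y|\}-a$;

A(iii) given $M,\varepsilon>0$, one can find $\Gamma,\eta>0$ such that $|f(x,y)-f(\tilde x,\tilde y)|\le\varepsilon\max\{f(x,y),f(\tilde x,\tilde y)\}$ whenever $|x|,|\tilde x|\le M$, $|y|,|\tilde y|\ge\Gamma$ and $|x-\tilde x|,|y-\tilde y|\le\eta$.

For $\delta\in(0,1)$ let $\mathscr U(f,\delta)$ be the set of $g\in\mathscr A$ such that
$$|f-g|\le\delta\ \text{ for }|x|,|y|\le\frac1\delta,\qquad \frac1{1+\delta}\le\frac{|f|+1}{|g|+1}\le1+\delta\ \text{ for }|x|\le\frac1\delta .$$
These sets form a base of neighborhoods of $f$ in the topology of [13]. Any continuous $g$ which is convex in $y$ and satisfies $f\le g\le f+\delta$ belongs to $\mathscr U(f,\delta)$. Our lower bounds use only such perturbations.

The class $\mathscr M$ of smooth integrands consists of those $f\in\mathscr A\cap C^1$ for which $f_y\in C^1$, the matrix $f_{yy}$ is everywhere positive definite, and
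$$f(x,y)\ge\phi_0(c_0|y|)-\phi_1(|x|),\qquad|\nabla f(x,y)|\le\phi_2(|x|)\big(1+\phi_0(|y|)\big)$$
for some $c_0>1$ and some increasing functions $\phi_i\ge0$ with $\phi_0(t)/t\to\infty$ as $t\to\infty$.

Write $U^f(T_1,T_2,x,\tilde x)$ for the infimum of $I^f(T_1,T_2,v)$ subject to $v(T_1)=x$, $v(T_2)=\tilde x$. A function which attains it is an *$f$-minimizer*. Write $\sigma^f(T_1,T_2,x)$ for the infimum subject to $v(T_1)=x$ alone. A bounded a.c. function on $[0,\infty)$ is *c-optimal* if it is an $f$-minimizer on every interval $[0,T]$.

Let $\mu(f)$ be the infimum of $\liminf_{T\to\infty}T^{-1}I^f(0,T,v)$ over all a.c. $v$. A function $v$ is *good* if $I^f(0,T,v)-T\mu(f)$ is bounded in $T$. Good functions are bounded, and c-optimal functions are good (see [13], Section 1). The integrand has the *asymptotic turnpike property* (ATP) if all good functions have the same set of limit points as $t\to\infty$. This set is the *turnpike*.

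Suppose that the true integrand is $g$ and the horizon is $T$. The loss caused by following $v$ up to a time $T_0<T$ is
$$r^g(v,T_0,T)=I^g(0,T_0,v)+\sigma^g\big(T_0,T,v(T_0)\big)-\sigma^g\big(0,T,v(0)\big)\ge0 .$$
Put
$$R^f(v,T_0,\delta)=\limsup_{T\to\infty}\ \sup\{r^g(v,T_0,T)\mid g\in\mathscr U(f,\delta)\}.$$
Then $v$ is *strongly agreeable* in the sense of [13] exactly when $R^f(v,T_0,\delta)\to0$ as $\delta\to0$ for every $T_0>0$. By Theorem 1.4 of [13], if $f\in\mathscr M$ has ATP, then this is equivalent to c-optimality. Our first result says that no rate can be added to that theorem.

**Theorem 1.1.** *Let $n=2$ and let $\omega:(0,1)\to(0,\infty)$ tend to zero at zero. There exist an integrand $f(x,y)=|y|^2+V(x)$ in $\mathscr M\cap C^\infty$, having ATP with a one-point turnpike, and a c-optimal function $v$ such that, for each $T_0>0$,*
$$R^f(v,T_0,\delta)\ge\omega(\delta)\quad\text{for all sufficiently small }\delta .$$

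In this and the other examples, $\psi(t)=t$ and $a$ is a sufficiently large constant. All the examples extend to $n>2$ by adding $\sum_{j\ge3}(x_j^2+y_j^2)$ to $f$ and to its perturbations.

The economic theory of agreeable plans deals with jointly convex integrands. For these there is a universal rate, even without ATP. The perturbed integrand need not be jointly convex.

**Theorem 1.2.** *Let $f\in\mathscr M$ be convex on $\mathbb R^{2n}$ and let $v$ be c-optimal. There exist $C,\delta_0>0$ such that*
$$r^g(v,T_0,T)\le C\Big(\delta T_0+\sqrt\delta+\frac1{T-T_0}\Big)$$
*whenever $\delta\le\delta_0$, $g\in\mathscr U(f,\delta)$, $T_0>0$ and $T\ge T_0+1$. If $f$ also has ATP, then $R^f(v,T_0,\delta)=o(\sqrt\delta)$ as $\delta\to0$ for each $T_0>0$.*

Our main result is that the exponent $1/2$ cannot be increased, even under ATP and strict convexity.

**Theorem 1.3.** *Let $n=2$. There exist an integrand $f\in\mathscr M\cap C^2$, strictly convex on $\mathbb R^4$ and having ATP, and a c-optimal function $v$ with the following property. For each $T_0>0$ there is $c>0$ such that*
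$$R^f(v,T_0,\delta)\ge\frac{c\,\sqrt\delta}{\log^{16}(1/\delta)}\quad\text{for all sufficiently small }\delta .$$

This example couples the state with the velocity. For convex mechanical integrands the loss is much smaller, but it need not be linear in $\delta$.

**Theorem 1.4.** *Let $T_0>0$.*

1. *If $f(x,y)=|y|^2+V(x)$ belongs to $\mathscr M$, $V$ is convex and $v$ is c-optimal, then $R^f(v,T_0,\delta)=O\big(\delta\log^2(1/\delta)\big)$ as $\delta\to0$.*
2. *If $n=2$ and $V(x)=x_1^4+x_2^4$, then $v(t)=\big((1+t)^{-1},0\big)$ is c-optimal, and $R^f(v,T_0,\delta)\ge c\,\delta\log^2(1/\delta)$ for some $c>0$ and all sufficiently small $\delta$.*

These theorems describe the radius of the neighborhood on which the loss stays below a small $\varepsilon$. Under the hypotheses of [13] it can shrink faster than any prescribed function of $\varepsilon$. For convex $f\in\mathscr M$ a radius $c\varepsilon^2$ suffices, while $C\varepsilon^2\log^{32}(1/\varepsilon)$ may be too large. In the convex mechanical case the worst order is exactly $\varepsilon/\log^2(1/\varepsilon)$. We have not optimized the power $16$, although by Theorem 1.2 some factor tending to zero is necessary in Theorem 1.3. We do not know the best exponent for convex integrands of class $C^\infty$.

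We know of no earlier bounds for $R^f$. The closest quantitative results belong to weak KAM theory. Rates of convergence with respect to the horizon, for a fixed integrand and under hyperbolicity assumptions, are given in [5] and [1]. The stability of Aubry–Mather sets and Mather measures under regular perturbations is studied in [3] and [10]. Ni [9] obtained sharp rates for the vanishing discount problem with a hyperbolic Aubry set, and showed that a flat potential well can make the convergence arbitrarily slow. Theorem 1.1 is similar in spirit, but the loss is a difference of two values in which a common error cancels. Indeed, by Theorem 1.4 a convex well gives an almost linear loss however flat it is.

Section 2 collects auxiliary results. Theorems 1.1 and 1.2 are proved in Sections 3 and 4. The integrand of Theorem 1.3 is built in Section 5 and its loss is estimated in Section 6. Section 7 contains the proof of Theorem 1.4.

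## 2. Auxiliary results

We use two results of Zaslavski, stated here in the special cases that we need. They are also quoted in Section 3 of [13].

**Proposition 2.1** ([11], Theorem 1.3 and Corollaries 2.1, 2.2). *For $g\in\mathscr A$ the infima $U^g$ and $\sigma^g$ are attained. Given $f\in\mathscr A$ and $K>0$, there are a neighborhood $\mathscr U$ of $f$ and $M>0$ such that $|w|\le M$ on $[0,T]$ whenever $g\in\mathscr U$, $T\ge1$, $|x|,|\tilde x|\le K$ and $w$ attains $U^g(0,T,x,\tilde x)$ or $\sigma^g(0,T,x)$.*

**Proposition 2.2** ([12], Theorem 1.2). *Let $f\in\mathscr M$ have ATP and let $\eta,K>0$. There is $l>0$ such that every $f$-minimizer $u$ on $[0,S]$ with $S\ge2l$ and $|u(0)|,|u(S)|\le K$ stays within distance $\eta$ of the turnpike on $[l,S-l]$.*

The next estimate is known (see [2]). We include the usual reparametrization argument.

**Lemma 2.3.** *Given $f\in\mathscr A$ and $M>0$, there is $M'$ such that $|u'|\le M'$ a.e. for every $f$-minimizer $u$ with $|u|\le M$ on an interval of length at least $1$.*

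*Proof.* We may take the interval to be $[0,1]$. Comparison with an affine function bounds $I^f(0,1,u)$ in terms of $f$ and $M$. By A(ii) there is then $K=K(f,M)\ge1$ such that $E=\{|u'|\le K\}$ has measure at least $1/2$. Let $C$ be the maximum of $f+a$ for $|x|\le M$, $|y|\le2K$. Choose $M'>K$ with $\psi(M')>2C$.

Suppose that $\{|u'|>M'\}$ has positive measure. It contains a set $E'$ with $0<\eta:=\int_{E'}(|u'|-1)\le1/4$. Reparametrize $u$ so that the part corresponding to $E'$ is traversed at unit speed, and double the speed on a subset of $E$ of measure $2\eta$. The total time is unchanged. The integral of $f+a$ changes by at most $(C-\psi(M'))\int_{E'}|u'|+C\eta<0$, a contradiction. ∎

**Lemma 2.4.** *Let $f\in\mathscr A$ be nonnegative, with $f(\bar x,0)=0$ and $f(x,y)>0$ for $x\ne\bar x$. Then $f$ has ATP with turnpike $\{\bar x\}$.*

*Proof.* Here $\mu(f)=0$, so a good function $w$ satisfies $\int_0^\infty f(w,w')<\infty$. By A(ii), $w$ is uniformly continuous, and $f$ has a positive lower bound on $\{|x-\bar x|\ge\eta\}$ for each $\eta>0$. Hence $w(t)\to\bar x$. ∎

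For nonnegative $f$ we use Mañé's action potential [8],
$$d(x,\tilde x)=\inf_{T>0}U^f(0,T,x,\tilde x).$$
It satisfies the triangle inequality. The next lemma produces a loss by moving the turnpike to a point $P$.

**Lemma 2.5.** *Let $f\in\mathscr A$ be nonnegative and let $v$ be c-optimal. If $P\notin v([0,T_0])$ and $f(P,0)<\delta$, then*
$$R^f(v,T_0,\delta)\ge I^f(0,T_0,v)+d\big(v(T_0),P\big)-d\big(v(0),P\big).\tag{2.1}$$

*Proof.* Let $\eta>0$ and $c=f(P,0)$. Choose $T_1$ with $U^f(0,T_1,v(0),P)<d(v(0),P)+\eta$, and then $\gamma\in(0,\delta-c)$ with $\gamma T_1<\eta$. Let $B$ be a closed ball centered at $P$, disjoint from $v([0,T_0])$ and so small that $d(x,P)<\eta$ for $x\in B$. Let $\chi:\mathbb R^n\to[0,1]$ be continuous and supported in $B$, with $\chi(P)=1$. Put
$$\tilde g=\max\{f+\gamma-(c+\gamma)\chi(x),\,0\},\qquad g=\tilde g+c .$$
Then $g$ is convex in $y$ and $f\le g\le f+\delta$, so $g\in\mathscr U(f,\delta)$. The losses for $g$ and $\tilde g$ coincide.

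We have $\tilde g\le f+\gamma$ and $\tilde g(P,0)=0$. Going to $P$ and staying there gives
$$\sigma^{\tilde g}\big(0,T,v(0)\big)\le d\big(v(0),P\big)+2\eta\qquad(T\ge T_1).$$

Now let $w$ agree with $v$ on $[0,T_0]$. Recall that $\tilde g\ge0$, and that $\tilde g=f+\gamma$ for $x\notin B$. If $w$ avoids $B$, then $I^{\tilde g}(0,T,w)\ge\gamma T$. Otherwise the part of $w$ before its first visit to $B$ costs at least $I^f(0,T_0,v)+d(v(T_0),P)-\eta$. Thus for all large $T$ the loss $r^g(v,T_0,T)$ is at least the right-hand side of (2.1) minus $3\eta$. Since $\eta$ is arbitrary, (2.1) follows. ∎

## 3. Proof of Theorem 1.1

Put $\theta_k=2^{-k}$ for $k\ge1$. Take an even $2\pi$-periodic $C^\infty$ function $h_0$, with values in $[0,1/2]$, whose zeros in $[-\pi,\pi]$ are exactly $0$ and the points $\pm\theta_k$. Set $c_k=4\int_0^{\theta_k}h_0>0$. Choose a sequence $\delta_k\in(0,1)$ decreasing to zero such that $\omega\le c_k$ on $(0,\delta_k]$.

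Add to $h_0$ a series of nonnegative even periodic bumps at the points $\pm\theta_k$, with disjoint supports not containing $0$. If their heights decrease fast enough, the series converges in $C^\infty$ and the resulting function $h$ satisfies
$$h(0)=0,\qquad0<h\le1\ \text{ on }(0,\pi],\qquad h(\theta_k)^2<\delta_{k+1}.$$

In polar coordinates $(\rho,\theta)$ define
$$V=\chi(\rho)\rho^{-2}h(\theta)^2+K(\rho^2-1)^2 .$$
Here $\chi$ is a $C^\infty$ function with values in $[0,1]$ which vanishes near $0$ and equals $1$ for $\rho\ge1/2$. The constant $K$ satisfies $2\sqrt K\int_{1/2}^1(1-\rho^2)\,d\rho>2\pi$. The potential $V$ vanishes only at $(1,0)$. Thus $f=|y|^2+V$ belongs to $\mathscr M$ and has ATP by Lemma 2.4.

We claim that for two points of the unit circle, $d$ is the smaller of the integrals of $2h$ over the two arcs joining them. This number is at most $2\pi$. A path between the points which meets $\{\rho\le1/2\}$ costs more than $2\pi$, because $f\ge2\sqrt K|1-\rho^2||\rho'|$. Along any other path,
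$$f\ge\rho^2\theta'^2+\rho^{-2}h^2\ge2h|\theta'| .$$
Conversely, traversing an arc with speed $h+\eta$, where $\eta>0$, costs at most the integral of $2(h+\eta)$ over that arc. The claim follows.

Let $v=(\cos\theta,\sin\theta)$, where $\theta'=-h(\theta)$ and $\theta(0)=\pi$. Then $\theta$ stays positive and
$$I^f(0,T,v)=2\int_{\theta(T)}^\pi h=d\big(v(0),v(T)\big),$$
so $v$ is c-optimal.

Let $P_k$ be the point of the unit circle with angle $-\theta_k$. Put $A=2\int_0^\pi h$, $b_k=2\int_0^{\theta_k}h$ and $I_0=I^f(0,T_0,v)>0$. For large $k$ we have $b_k\le I_0$, and hence
$$d\big(v(0),P_k\big)=A-b_k,\qquad d\big(v(T_0),P_k\big)=A-I_0+b_k .$$
If $\delta\in[\delta_{k+1},\delta_k]$, then $f(P_k,0)=h(\theta_k)^2<\delta$, and Lemma 2.5 gives
$$R^f(v,T_0,\delta)\ge2b_k\ge c_k\ge\omega(\delta).$$
These intervals cover all sufficiently small $\delta$. ∎

## 4. Proof of Theorem 1.2

Let $f\in\mathscr M$ be convex and let $v$ be c-optimal. In this section the constants $M,K,C,\delta_0$ depend only on $f$, $v$, $a$ and $\psi$.

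Let $g\in\mathscr U(f,\delta)$ with $\delta\le\delta_0<1$, let $T\ge1$, and let $w$ attain $\sigma^g(0,T,v(0))$. For $S\in[1,T]$ let $u_S$ be an $f$-minimizer on $[0,S]$ joining $v(0)$ to $w(S)$. If $\delta_0$ is small, two applications of Proposition 2.1 followed by Lemma 2.3 give
$$|v|,\ |v'|,\ |w|,\ |u_S|,\ |u_S'|\le M.\tag{4.1}$$

Decrease $\delta_0$ so that $1/\delta_0\ge5M$ and, by A(ii), all integrands in $\mathscr A$ are positive for $|y|\ge1/\delta_0$. Then $|f-g|\le\delta$ on the set $Q=\{|x|\le M,\ |y|\le5M\}$. For $|x|\le M$ and all $y$ we have
$$|f-g|\le\delta(1+|g|)\le\delta(1+2a+g).$$
Since $w$ is a $g$-minimizer on $[0,S]$,
$$I^g(0,S,w)\le I^g(0,S,u_S)\le I^f(0,S,u_S)+\delta S\le CS .$$
Therefore
$$I^f(0,S,u_S)\le I^f(0,S,w)\le I^g(0,S,w)+C\delta S\le I^f(0,S,u_S)+(C+1)\delta S.\tag{4.2}$$

**Lemma 4.1.** *If $t_1\ge T_0$, $L\ge1$ and $t_1+L\le S\le T$, then*
$$r^g(v,T_0,T)\le C\Big(\delta S+\frac1L\max_{[t_1,t_1+L]}|u_S-v|^2\Big).$$

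*Proof.* Write $u=u_S$. We exchange the tails of $u$ and $v$, using the cutoff familiar from the IMS localization formula. Let $\chi=0$ before $t_1$, $\chi=1$ after $t_1+L$, and $\chi(t)=\sin^2\big(\pi(t-t_1)/(2L)\big)$ in between. Then
$$\chi'^2=\pi^2L^{-2}\chi(1-\chi).\tag{4.3}$$
Put $\xi=v+\chi(u-v)$ and $\tilde\xi=u-\chi(u-v)$. By (4.1) and (4.3), the pairs $(\xi,\xi')$ and $(\tilde\xi,\tilde\xi')$ lie in $Q$.

Let $\hat f$ be the supremum of the affine functions tangent to $f$ at points of $Q$. It is convex, globally Lipschitz, and equal to $f$ on $Q$. There is $K$ such that
$$\hat f(x,y+e)\le f(x,y)+f_y(x,y)\cdot e+K|e|^2\qquad(|x|,|y|\le M,\ e\in\mathbb R^n).\tag{4.4}$$
This follows from Taylor's formula for $|e|\le4M$, and from the Lipschitz bound for larger $e$.

At a time when $0<\chi<1$, put $e=\chi'(u-v)$ and write
$$(\xi,\xi')=(1-\chi)\Big(v,\ v'+\frac e{2(1-\chi)}\Big)+\chi\Big(u,\ u'+\frac e{2\chi}\Big).$$
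The convexity of $\hat f$ and (4.4) give
$$f(\xi,\xi')\le(1-\chi)f(v,v')+\chi f(u,u')+\tfrac12\big(f_y(v,v')+f_y(u,u')\big)\cdot e+\frac{K|e|^2}{4\chi(1-\chi)} .$$
The same inequality holds for $\tilde\xi$, with $\chi$ and $e$ replaced by $1-\chi$ and $-e$. When the two are added, the linear terms cancel. Integrating and using (4.3), we obtain
$$I^f(0,S,\xi)+I^f(0,S,\tilde\xi)\le I^f(0,S,u)+I^f(0,S,v)+\frac{K\pi^2}{2L}\max_{[t_1,t_1+L]}|u-v|^2 .\tag{4.5}$$

The function $\tilde\xi$ has the same endpoints as $v$ on $[0,S]$, so $I^f(0,S,\tilde\xi)\ge I^f(0,S,v)$. The function $\xi$ agrees with $v$ on $[0,T_0]$ and can be continued by $w$ after time $S$. Hence, by (4.2),
$$r^g(v,T_0,T)\le I^g(0,S,\xi)-I^g(0,S,w)\le I^f(0,S,\xi)-I^f(0,S,u)+C\delta S .$$
Now apply (4.5). ∎

The first assertion of Theorem 1.2 follows on taking $t_1=T_0$, $L=\min\{\delta^{-1/2},T-T_0\}$ and $S=T_0+L$.

Suppose that $f$ has ATP, and let $\bar x$ minimize $f(\cdot,0)$. By convexity, $f(x,y)\ge f(\bar x,0)+f_y(\bar x,0)\cdot y$. Integration along the bounded good function $v$ shows that $\mu(f)=f(\bar x,0)$. So the constant function $\bar x$ is good, and the turnpike is $\{\bar x\}$.

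Given $\eta>0$, Proposition 2.2 yields $l\ge T_0$, independent of $\delta$, $g$, $S$ and $T$, such that $|u_S-v|\le2\eta$ on $[l,S-l]$. For small $\delta$ and large $T$, apply Lemma 4.1 with $t_1=l$, $L=\eta\delta^{-1/2}$ and $S=L+2l$. This gives
$$R^f(v,T_0,\delta)\le C\big(2l\delta+5\eta\sqrt\delta\big).$$
Since $\eta$ is arbitrary, the second assertion follows. ∎

## 5. Construction of a convex integrand

We first describe the idea, ignoring logarithms. The second variation of our integrand transverse to $v$ will be, up to boundary terms, the critical Hardy form $\int(z'^2-z^2/(4t^2))\,dt$. Nearby minimizers therefore separate like $\sqrt t$. A perturbation of size $\delta$ can move the turnpike sideways to a point which is reached at time $t\approx\delta^{-1/2}$. The optimal path to that point leaves $v(0)$ at an angle of about $t^{-1/2}$ to $v$, and the loss is the square of this angle.

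Write $x=(s,z)$ and $y=(y_1,y_2)$. For $s>0$ put
$$b=e^{-1/s},\qquad\lambda=\tfrac12+\tfrac34s,\qquad\kappa=\tfrac14+\tfrac34s+\tfrac34s^2=\lambda^2+\tfrac3{16}s^2 .$$
Let $V(s)=s^4e^{-2/|s|}$ for $s\ne0$, and $V(0)=0$.

**Proposition 5.1.** *There exist $s_*\in(0,1/4]$, $C>0$ and a strictly convex $f\in\mathscr M\cap C^2(\mathbb R^4)$ with ATP such that the following hold.*

(i) *$f\ge y_1^2+V(s)$ everywhere, with equality when $z=y_2=0$.*

(ii) *If $s>0$, then*
$$f\ge y_1^2+V(s)+\big(|y_2|-\lambda b|z|\big)^2+\tfrac3{16}s^2b^2z^2 .$$

(iii) *If $0<s\le s_*$, $|z|\le s^8/2$ and $|y_2|\le bs^5$, then*
$$f\le y_1^2+V(s)+(y_2-\lambda bz)^2+\tfrac3{16}s^2b^2z^2+Cb^2s^{-4}z^4 .$$

*Proof. Step 1: the potential.* The function $V$ is even and of class $C^\infty$. For $s>0$,
$$V''=16\kappa b^2,\qquad V^{(4)}=8b^2\big(2s^{-4}+4s^{-3}+6s^{-2}+6s^{-1}+3\big).$$
So $V$ is strictly convex and $V''$ is convex. Put
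$$F(s,z)=\tfrac12\big[V(s+z/\sqrt8)+V(s-z/\sqrt8)\big].$$
This function is strictly convex and satisfies $F\ge V(s)$. Its Hessian satisfies
$$D^2F\ge\min_\pm V''(s\pm z/\sqrt8)\cdot\operatorname{diag}(1,\tfrac18).\tag{5.1}$$
The convexity of $V''$ gives $F_{zz}\ge V''(s)/8$, and hence
$$F\ge V(s)+\kappa b^2z^2\qquad(s>0).\tag{5.2}$$

If $0<s\le1/2$ and $|h|\le s^2$, then $|1/(s+h)-1/s|\le2$. With $b=b(s)$ and an absolute constant $c>0$, it follows that
$$V''(s+h)\ge cb^2,\qquad V'''(s+h)=O(b^2s^{-2}),\qquad V^{(4)}(s+h)=O(b^2s^{-4}).\tag{5.3}$$
In particular,
$$F\le V(s)+\kappa b^2z^2+Cb^2s^{-4}z^4\qquad(0<s\le1/2,\ |z|\le2s^2).\tag{5.4}$$

*Step 2: the coupling.* Fix three $C^\infty$ functions on $\mathbb R$:

- $\Phi$ is supported in $[-4,4]$, equals $t$ for $|t|\le1$, and has $|\Phi'|\le1$. Thus $|\Phi(t)|\le\min\{|t|,2\}$.
- $\Psi\ge0$ vanishes on $[-1/2,1/2]$, and $\Psi''$ has compact support and satisfies $\Psi''\ge4|\Phi''|$.
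- $\beta$ takes values in $[0,1]$, equals $1$ on $[-1,1]$, and is supported in $[-2,2]$.

For $s>0$ define
$$G_1=-2\lambda b^2s^{13}\,\Phi\Big(\frac z{s^8}\Big)\Phi\Big(\frac{y_2}{bs^5}\Big),\qquad G_2=b^2s^{13}\,\Psi\Big(\frac z{s^8}\Big)\beta\Big(\frac z{s^2}\Big).$$
The term $G_1$ is a truncation of $-2\lambda bzy_2$, and $G_2$ restores the convexity lost in the truncation. Let $G=\beta(s/s_*)(G_1+G_2)$ for $s>0$ and $G=0$ for $s\le0$. Set
$$f=|y|^2+F+G .$$

We have $G\ge-2\lambda b|z||y_2|$ for $s>0$, and $G=-2\lambda bzy_2$ in the region of (iii). Thus (5.2) and (5.4) give (ii) and (iii). Property (i) follows from (ii) for $s>0$, and from $F\ge V(s)$ for $s\le0$.

*Step 3: derivatives.* The function $G$ vanishes outside
$$D=\{0<s\le2s_*,\ |z|\le2s^2\}.$$
We estimate its derivatives on $D$, with constants independent of $s_*\le1/4$. Note that the $j$-th derivative of $\beta(s/s_*)$ is $O(s^{-j})$ there.

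The term $G_1$ is $O(b^2s^{13})$. Since $\Phi$ has compact support, each differentiation in $s$, $z$ or $y_2$ multiplies this bound by $O(s^{-2})$, $O(s^{-8})$ or $O(b^{-1}s^{-5})$, respectively.

Write $G_2=b^2s^5N\beta(z/s^2)$ with $N=s^8\Psi(z/s^8)$. The functions $\Psi'(t)$ and $\Psi(t)-t\Psi'(t)$ are bounded, and $\Psi''$ has compact support. So on $D$,
$$N=O(s^2),\quad N_z=O(1),\quad N_s=O(s^7),\quad N_{sz}=O(s^{-1}),\quad N_{ss}=O(s^6),$$
and $N_{zz}=s^{-8}\Psi''(z/s^8)$.

These bounds yield
$$G_{ss},\,G_{sz}=O(b^2s^3),\qquad G_{sy_2}=O(bs^6),\qquad G_{y_2y_2}=O(s^3),\qquad|G_{zy_2}|\le2\lambda b.\tag{5.5}$$
They also give $G_{zz}=O(b^2s^{-3})$ and, since $\lambda\le1$,
$$G_{zz}\ge\beta(s/s_*)\,b^2s^{-3}\Big[\Psi''\Big(\frac z{s^8}\Big)\beta\Big(\frac z{s^2}\Big)-4\Big|\Phi''\Big(\frac z{s^8}\Big)\Big|\Big]-Cb^2s^3\ge-Cb^2s^3.\tag{5.6}$$
The last step uses $\beta(z/s^2)=1$ for $|z|\le4s^8$. The function $G$ and its derivatives of order at most two tend to zero uniformly as $s\downarrow0$. Hence $f\in C^2(\mathbb R^4)$.

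*Step 4: convexity.* At a point of $D$, let $\mathcal H(e)$ be the Hessian form of $f$, in the variables $(s,z,y_1,y_2)$, evaluated on the vector $(e_1/b,e_2/b,e_3,e_4)$.

If $|z|>4s^8$, then $G_{zy_2}=0$. By (5.1), (5.3), (5.5) and (5.6), we get $\mathcal H(e)\ge(c-Cs^3)|e|^2$ for an absolute constant $c>0$.

If $|z|\le4s^8$, then $V''(s\pm z/\sqrt8)=16\kappa b^2+O(b^2s^6)$ by (5.3). Therefore
$$\mathcal H(e)\ge16\kappa e_1^2+2e_3^2+2\big(\kappa e_2^2-2\lambda|e_2e_4|+e_4^2\big)-Cs^3|e|^2 .$$
The quadratic form in $(|e_2|,|e_4|)$ in parentheses has determinant $3s^2/16$ and positive trace at most $2$. Its smaller eigenvalue is thus at least $3s^2/32$, and
$$\mathcal H(e)\ge\big(\tfrac3{16}s^2-Cs^3\big)|e|^2 .$$

Fix $s_*$ so small that $\mathcal H$ is positive definite on $D$ in both cases. Outside $D$, the function $f$ and its Hessian agree with those of $|y|^2+F$. Hence $f$ is convex and $f_{yy}$ is positive definite everywhere. A segment on which $f$ is affine cannot meet $D$, and cannot lie outside $D$ because $|y|^2+F$ is strictly convex. So $f$ is strictly convex.

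Finally, $G$ and $\nabla G$ are bounded and $F$ grows like $|x|^4$, so $f\in\mathscr M$. By (i) for $s>0$, and by the formula $f=|y|^2+F$ for $s\le0$, Lemma 2.4 applies with $\bar x=0$. ∎

## 6. Proof of Theorem 1.3

Let $f$ be given by Proposition 5.1. Put $\tau_0=1/s_*\ge4$ and $t_0=e^{\tau_0}$, and define
$$v(t)=\Big(\frac1{\log(t+t_0)},\,0\Big).$$
Its first component solves $s'=-s^2b=-\sqrt{V(s)}$.

Let $\Sigma(s)=2\int_0^s\sqrt V$. For an a.c. path $w=(s,z)$ on $[0,T]$ set
$$\begin{aligned}\Delta(w)&=I^f(0,T,w)-\Sigma(s(0))+\Sigma(s(T))\\&=\int_0^T\Big[\big(s'+\sqrt{V(s)}\big)^2+\big(f(w,w')-s'^2-V(s)\big)\Big]dt.\end{aligned}\tag{6.1}$$
By Proposition 5.1(i), both terms under the integral are nonnegative, and both vanish along $v$. So $v$ is c-optimal.

Fix $T_0>0$ and put $\tau_1=\log(t_0+T_0)>\tau_0$. For a large number $\ell$ let
$$P=\big(\ell^{-1},\tfrac12\ell^{-8}\big),\qquad m_*=\tfrac12\ell^{-8}e^{-\ell/2}.$$
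Constants below do not depend on $\ell$. Let $\Delta_0$ and $\Delta_1$ be the infima of $\Delta$ over paths of arbitrary duration to $P$ from $v(0)$ and from $v(T_0)$, respectively. The right-hand side of (2.1) equals $\Delta_1-\Delta_0$.

For $i=0,1$ define
$$k_i=\frac{m_*}{\ell-\tau_i},\qquad m_i(\tau)=k_i(\tau-\tau_i),\qquad p_i=k_i-\frac{3m_i}{4\tau},\qquad q_i=p_i^2+\frac{3m_i^2}{16\tau^2}.$$
Since $q_i=k_i^2-\frac d{d\tau}\big(\frac{3m_i^2}{4\tau}\big)$, we have
$$E_i:=\int_{\tau_i}^\ell q_i\,d\tau=m_*^2\Big(\frac1{\ell-\tau_i}-\frac3{4\ell}\Big)=p_i(\ell)\,m_*.\tag{6.2}$$

**Lemma 6.1.** *For large $\ell$, $\Delta_0\le E_0+Cm_*^2\ell^{-12}$.*

*Proof.* Let $\tau=\log(t+t_0)$ run from $\tau_0$ to $\ell$, and take $s=1/\tau$ and $z=e^{\tau/2}m_0(\tau)$. This path joins $v(0)$ to $P$. Along it $b=e^{-\tau}$, and
$$0\le z\le\tfrac12\ell^{-8}\le\tfrac12s^8,\qquad0\le z'=be^{\tau/2}\big(k_0+\tfrac12m_0\big)\le b\ell^{-8}\le bs^5 .$$
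So Proposition 5.1(iii) applies. Since $z'-\lambda bz=e^{-\tau/2}p_0$ and $dt=e^\tau d\tau$,
$$\Delta_0\le\int_{\tau_0}^\ell\big(q_0+C\tau^4m_0^4e^\tau\big)\,d\tau\le E_0+C\ell^4m_*^4e^\ell\le E_0+Cm_*^2\ell^{-12}.\qquad∎$$

The lower bound must cover all paths, including those whose first coordinate moves at a different speed.

**Lemma 6.2.** *For large $\ell$, $\Delta_1\ge E_1-Cm_*^2\ell^{-12}$.*

*Proof.* Let $w=(s,z)$ join $v(T_0)$ to $P$. Since $E_1\le m_*^2$, we may assume that $\Delta(w)\le m_*^2$.

We first show that $s$ stays in $[(\ell+1)^{-1},(\tau_1-1)^{-1}]$. Otherwise, on some time interval, $s$ passes upwards across $[(\ell+1)^{-1},\ell^{-1}]$ or across $[\tau_1^{-1},(\tau_1-1)^{-1}]$. The inequality $(s'+\sqrt V)^2\ge4\sqrt V\,s'$ then gives
$$\Delta(w)\ge4(\ell+1)^{-4}e^{-\ell-1}>m_*^2,$$
a contradiction.

Thus $\tau=1/s$ is a.c. with values in $[\tau_1-1,\ell+1]$, and $b=e^{-\tau}$. Define functions $\nu$ and $m$ of time by
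$$\tau'=b(1+\nu),\qquad m=\sqrt b\,|z| .$$
Then
$$\big(s'+\sqrt V\big)^2=\tau^{-4}b^2\nu^2,\qquad\sqrt b\,\big(|z|'-\lambda b|z|\big)=m'+\frac{bm\nu}2-\frac{3bm}{4\tau}.$$

Write $k,p,q$ for $k_1,p_1,q_1$. The functions $m_1,p,q$ are evaluated at $\tau(t)$, and $p_\tau=dp/d\tau$. Direct computation gives
$$p=\frac{k(\tau+3\tau_1)}{4\tau}>0,\qquad p_\tau=-\frac{3k\tau_1}{4\tau^2}=-\frac{3p}{4\tau}+\frac{3m_1}{16\tau^2}.\tag{6.3}$$
Since $p>0$ and $|z'|\ge|z|'$,
$$\big(|z'|-\lambda b|z|\big)^2\ge2p\sqrt b\,\big(|z|'-\lambda b|z|\big)-bp^2 .$$
Also
$$\tfrac3{16}s^2b^2z^2=\frac{3b}{16\tau^2}\big[(m-m_1)^2+2mm_1-m_1^2\big].$$
By these relations, (6.3) and Proposition 5.1(ii), the integrand in (6.1) is at least
$$(2pm)'-q\tau'+\mathcal E,\tag{6.4}$$
where
$$\mathcal E=\tau^{-4}b^2\nu^2+b\nu B+\frac{3b}{16\tau^2}(m-m_1)^2,\qquad B=(p-2p_\tau)m+q .$$

It remains to bound $\mathcal E$ from below. We have $p,|p_\tau|\le Ck$, $q\le Ck^2$ and $|m_1|\le k\ell$. Hence $|B|\le Ck|m-m_1|+Ck^2\ell$. Since $b\ge e^{-\ell-1}$, we also have
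$$k^2\le C\ell^{-18}b.\tag{6.5}$$
Consequently
$$|b\nu B|\le\tfrac12\tau^{-4}b^2\nu^2+\tfrac12\tau^4B^2\le\tfrac12\tau^{-4}b^2\nu^2+C\ell^{-14}b(m-m_1)^2+\epsilon b,$$
where $\epsilon=Ck^2\ell^{-12}$ does not depend on time. For large $\ell$ the middle term is absorbed by the last term of $\mathcal E$. This leaves
$$\mathcal E\ge\tfrac12\tau^{-4}b^2\nu^2-\epsilon b .$$
The inequality $(1+\nu)^2\ge0$ gives $b\le b\nu^2+2\tau'$. By (6.5), $\epsilon\le\frac12\tau^{-4}b$ for large $\ell$. Hence $\mathcal E\ge-2\epsilon\tau'$.

Now integrate (6.4). The pair $(\tau,m)$ starts at $(\tau_1,0)$ and ends at $(\ell,m_*)$. So, by (6.2),
$$\Delta(w)\ge2p(\ell)m_*-E_1-2\epsilon\ell=E_1-2\epsilon\ell\ge E_1-Cm_*^2\ell^{-12}.\qquad∎$$

By (6.2) and the two lemmas, for large $\ell$,
$$\Delta_1-\Delta_0\ge m_*^2\Big(\frac{\tau_1-\tau_0}{\ell^2}-\frac C{\ell^{12}}\Big)\ge c\,\ell^{-18}e^{-\ell},$$
where $c>0$ depends on $T_0$. Proposition 5.1(iii) gives $f(P,0)<2\ell^{-4}e^{-2\ell}$ for large $\ell$, and $P$ does not lie on $v$.

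Given a small $\delta$, define $\ell$ by $2\ell^{-4}e^{-2\ell}=\delta$. Then $\ell$ is large and $\ell\le\log(1/\delta)$. Lemma 2.5 yields
$$R^f(v,T_0,\delta)\ge c\,\ell^{-16}\sqrt{\delta/2}\ge\frac{c\,\sqrt{\delta/2}}{\log^{16}(1/\delta)} .$$
This proves Theorem 1.3. ∎

## 7. Proof of Theorem 1.4

*Assertion 1.* We compare minimizers on consecutive dyadic time scales. Each scale contributes an error of order $\sqrt\delta$. The same logarithmic accumulation occurs in John's study of almost isometric maps [7].

We keep the notation of Section 4. The $f$-minimizers $v$ and $u_S$ are Lipschitz, so they solve $2u''=\nabla V(u)$. This equation, the convexity of $V$ and (4.2) give
$$\int_0^S|w'-u_S'|^2\le I^f(0,S,w)-I^f(0,S,u_S)\le C\delta S .$$
Therefore
$$|w-u_S|\le CS\sqrt\delta\quad\text{on }[0,S].\tag{7.1}$$

If $\zeta$ is the difference of two solutions of the equation, then $\zeta\cdot\zeta''\ge0$ because $\nabla V$ is monotone. Hence $(|\zeta|^2+\eta)^{1/2}$ is convex for every $\eta>0$, and so is $|\zeta|$. If $\zeta(0)=0$, it follows that $|\zeta(t)|/t$ is nondecreasing.

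Let $S_j=2^j(T_0+1)$ and $J=\lceil\log_2\delta^{-1/2}\rceil$. Assume that $T\ge S_J$, and write $u_j=u_{S_j}$. For $t\le S_0$ and $0\le j<J$, this monotonicity and (7.1) give
$$|u_j(t)-u_{j+1}(t)|\le\frac{S_0}{S_j}\,\big|w(S_j)-u_{j+1}(S_j)\big|\le2CS_0\sqrt\delta .$$
Similarly, by (4.1), $|u_J(t)-v(t)|\le2^{-J}\cdot2M\le2M\sqrt\delta$. Summing, we find that
$$|u_0-v|=O\big(\sqrt\delta\log(1/\delta)\big)\quad\text{on }[0,S_0],$$
uniformly in $g$ and $T$. Lemma 4.1 with $t_1=T_0$, $L=1$ and $S=S_0$ proves assertion 1.

*Assertion 2.* Write $x=(s,z)$, and shift time so that paths start at $t=1$. Then $v(t)=(1/t,0)$. The identity
$$s'^2+s^4=(s'+s|s|)^2-\tfrac23\big(|s|^3\big)'\tag{7.2}$$
shows that $v$ is c-optimal.

Let $\delta$ be small, and put $L=\delta^{-1/10}>1+T_0$ and $k=\sqrt\delta/4$. Define
$$q(t)=k\int_1^t\log(L/r)\,dr\qquad(1\le t\le L),$$
and continue $q$ for $t\ge L$ as a solution of $q'=-q^2$. Then $0\le q\le kL$ and $q(t)\to0$ as $t\to\infty$. Moreover,
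$$E:=\int_1^Lq'^2\le2k^2L\le\delta L .$$

Let $h(s)=q(1/s)$ for $0<s\le1$, and $h(s)=0$ otherwise. This function is continuous. On $[1/(2L),\infty)$ it has Lipschitz constant at most $\max\{kL^2,4k^2L^4\}=kL^2$. Put
$$W(s,z)=\min\big\{\delta,\ \sqrt\delta\,|z-h(s)|\big\},\qquad g=f+W\in\mathscr U(f,\delta).$$
The function $W$ vanishes along the path $(1/t,q(t))$. So, for every horizon, the optimal $g$-cost from $(1,0)$ is at most
$$\tfrac23+E+k^4L^5+\tfrac23(kL)^3\le\tfrac23+E+\delta.\tag{7.3}$$

Now let $(s,z)$ be a path on $[1,T+1]$ which agrees with $v$ on $[1,1+T_0]$, and let $I$ be its $g$-cost. Put $D=\frac12\int_1^{1+T_0}q'^2\le E$. We claim that, for large $T$,
$$I\ge\tfrac23+E+D-2\delta.\tag{7.4}$$

We may assume that $I\le\frac23+2E\le1$. Then $\int s^4\le1$, so for $T\ge L+\delta^{-4/3}$ there is a time after $L$ at which $|s|^3\le\delta$. Integrating (7.2) up to that time gives
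$$I\ge\tfrac23-\delta+\int_1^L\big[(s'+s|s|)^2+z'^2+W(s,z)\big]dt.\tag{7.5}$$
In particular $\int_1^L(s'+s|s|)^2\le3\delta L$. Since $s|s|$ is an increasing function of $s$, we have $|s-1/t|'\le\big|s'+s|s|\big|$ a.e. Hence
$$|s(t)-1/t|\le L\sqrt{3\delta}\le\frac1{2L}\qquad(1\le t\le L).$$
By the Lipschitz bound on $h$, replacing $W(s,z)$ by $W(1/t,z)$ changes the integral in (7.5) by at most $\delta^{3/2}L^4\le\delta$.

Put $\zeta=z-q$ on $[1,L]$. On this interval $\zeta(1)=0$, $q''=-k/t$ and $q'(L)=0$. Expanding $z'^2$ and integrating by parts, we get
$$I\ge\tfrac23+E-2\delta+\int_1^L\Big[\zeta'^2+\frac{2k\zeta}t+\min\{\delta,\sqrt\delta\,|\zeta|\}\Big]dt .$$
Hardy's inequality [6] gives $\frac12\int_1^L\zeta'^2\ge\frac18\int_1^L\zeta^2t^{-2}$. We also have the pointwise bound
$$\frac{\zeta^2}{8t^2}+\min\{\delta,\sqrt\delta\,|\zeta|\}\ge\frac{2k|\zeta|}t .$$
It follows from $8k^2\le\delta$ when the minimum is $\delta$, and from $2k/t\le\sqrt\delta$ otherwise. So the last integral is at least $\frac12\int_1^L\zeta'^2$. This is at least $D$, because $\zeta=-q$ on $[1,1+T_0]$. Thus (7.4) holds.

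By (7.3) and (7.4),
$$R^f(v,T_0,\delta)\ge D-3\delta\ge\frac{T_0\,\delta}{32}\log^2\frac{\delta^{-1/10}}{1+T_0}-3\delta ,$$
which proves assertion 2. ∎
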